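# Adapting to Margin and Effective Dimension in Differentially Private Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time, proper, $(\varepsilon,\delta)$-differentially private learner for halfspaces whose empirical and population zero-one risks are
$$\tilde O\left(\frac{\kappa}{\varepsilon n}+\min\Big\{\kappa,\frac1\gamma\Big\}\frac{|S_{\rm out}|}{n}\right).$$
Here $S_{\rm out}$ is any set of outliers, $\gamma$ is the margin of the other points, and $\kappa\le\min\{d,\gamma^{-2}\}$ is their effective dimension at scale $\gamma$. The learner is told none of these quantities. This strengthens the bound $\tilde O\big(\frac1{\gamma^2\varepsilon n}+\frac{|S_{\rm out}|}{\gamma n}\big)$ of Wang, Zhu and Wang in both terms. For a given dimension, the dependence on $1/\gamma$ drops from polynomial to polylogarithmic. On separable data the learner makes $\tilde O(d/\varepsilon)$ errors, which is optimal up to logarithmic factors. The best previous efficient algorithm with polylogarithmic dependence on the margin makes $\tilde O(d^2/\varepsilon)$ errors.

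## 1 Introduction

A linear classifier can be easy to learn because the classes are far apart, or because the data vary in few directions. Without privacy, either property can be exploited in polynomial time. Under differential privacy (DP), efficient algorithms have exploited only the first at the optimal rate.

Wang, Zhu and Wang (2025), henceforth WZW, gave an efficient private learner with risk
$$\tilde O\left(\frac1{\gamma^2\varepsilon n}+\frac{|S_{\rm out}|}{\gamma n}\right)\tag{1}$$
for every set $S_{\rm out}$ whose removal leaves margin $\gamma$. This guarantee is vacuous once $\gamma<(\varepsilon n)^{-1/2}$, even in the plane. Private linear programming solvers tolerate far smaller margins, but their error grows at least quadratically with the ambient dimension $d$. The exponential mechanism is linear in $d$, but takes exponential time. This leads to the following question.

*Can an efficient private learner pay only for the dimensions that matter at the scale of the margin, and pay for them linearly?*

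We show that it can. Table 1 compares the guarantees.

| Source | Realizable case | Extra term for outliers | Polynomial time? |
|---|---|---|---|
| WZW, main theorem | $1/(\gamma^2\varepsilon n)$ | $\lvert S_{\rm out}\rvert/(\gamma n)$ | yes |
| Noisy gradient descent on the hinge loss (Bassily et al., 2014) | $\sqrt d/(\gamma\varepsilon n)$ | $\lvert S_{\rm out}\rvert/(\gamma n)$ | yes |
| Kaplan et al. (2025) | $d^5/(\varepsilon n)$ | not treated | yes |
| Ene et al. (2025) | $d^2/(\varepsilon n)$ | not treated | yes |
| Exponential mechanism on a net | $d/(\varepsilon n)$ | $\lvert S_{\rm out}\rvert/n$ | no |
| **Theorem 4.1** | $\kappa/(\varepsilon n)$ | $\min\{\kappa,1/\gamma\}\lvert S_{\rm out}\rvert/n$ | yes |

*Table 1. Empirical zero-one risk for $\varepsilon\le1$, omitting factors polylogarithmic in $n,d,1/\delta,1/\gamma$. We always have $\kappa\le\min\{d,\gamma^{-2}\}\le\sqrt d/\gamma$.*

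### 1.1 Our Contribution

**A stronger adaptive bound.** Theorem 4.1 replaces $\gamma^{-2}$ in (1) by $\kappa$, and $\gamma^{-1}$ by $\min\{\kappa,\gamma^{-1}\}$. The learner remains efficient, proper and free of tuning parameters. Its privacy term is optimal up to logarithmic factors (Proposition 4.3).

**A private second-order method with a hidden preconditioner.** Our learner maintains a data-dependent preconditioner and releases a single Gaussian sample shaped by it. We show that the total effect of one record on the learner's discrete decisions telescopes. The privacy cost therefore does not grow polynomially with the number of updates.

### 1.2 Related Work

**Private large-margin learning.** Nguyen et al. (2020) obtained the first term of (1) for separable data with a known margin. Bassily et al. (2022) gave agnostic guarantees in terms of surrogate losses. WZW is the closest work, and we adopt its inlier-outlier formulation. More recently, Bun and Fang (2026) gave a private Winnow algorithm, and Racca et al. (2026) gave private agnostic learners under Gaussian and log-concave marginals. We make no assumption on the marginal beyond boundedness.

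**Private linear feasibility.** Kaplan et al. (2025) and Ene et al. (2025) privatize rescaled perceptrons. The latter violate $\tilde O(d^2\sqrt{\log(1/\gamma)}/\varepsilon)$ constraints, and describe closing the gap to the linear lower bound as an open question. A recent preprint (arXiv:2612.27201) obtains $\tilde O(d^2/\varepsilon)$ for general linear programs. Karni and Tsfadia (2026) learn halfspaces over a grid with $d^{2.5}$ dependence on the dimension and iterated-logarithmic dependence on the grid size, without a polynomial running time.

**Ideas we build on.** Our update is a variant of the second-order perceptron (Cesa-Bianchi et al., 2005). Its analysis combines the argument of Novikoff (1962) with a determinant count for retained cuts in the style of Atkinson and Vaidya (1995). Rank-one metric updates also appear in recent non-private work on cutting-plane problems (Cai et al., 2026; arXiv:2612.37288), and we claim no novelty for a near-linear number of non-private updates. Measuring leverage against earlier points comes from Cohen et al. (2016).

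On the privacy side, noise shaped by a stable empirical covariance is used by Brown et al. (2021, 2024). Paying only for tests that fire is the principle of the sparse vector technique (Dwork et al., 2009). Removing records whose individual budget is spent appears in Kaplan et al. (2021) and Feldman and Zrnic (2021). Our outer loop uses the private selection rule of Cohen et al. (2023), and avoids outliers by subsampling as in Kearns and Li (1993).

## 2 Preliminary

**Symbols and notations.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_M^2=v^\top Mv$. The symbol $\preceq$ denotes the semidefinite order. Logarithms are natural unless marked. The notation $O$ hides absolute constants, and $\tilde O$ also hides factors polylogarithmic in $n$, $1/\delta$ and $1/\gamma$. Running time counts real arithmetic operations and draws from standard distributions.

**Differential privacy.** Two distributions $P,P'$ are $(\varepsilon,\delta)$-*close* if $P(A)\le e^\varepsilon P'(A)+\delta$ and $P'(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. An algorithm is $(\varepsilon,\delta)$-DP if replacing one record yields $(\varepsilon,\delta)$-close output distributions. We use the Laplace mechanism, basic composition and group privacy (Dwork and Roth, 2014). Group privacy says that replacing $k$ records yields $(k\varepsilon,ke^{k\varepsilon}\delta)$-close distributions.

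**Margin and effective dimension.** The margin of a nonempty labeled set $S'$ is
$$\gamma(S')=\max_{\|w\|\le1}\ \min_{(x,y)\in S'}y\langle w,x\rangle .$$

**Definition 2.1.** If $\gamma(S')>0$, the *effective dimension* of $S'$ is
$$\kappa(S')=\min_{V}\left\{\dim V+\max_{(x,y)\in S'}\frac{\operatorname{dist}(x,V)^2}{\gamma(S')^2}\right\},$$
where $V$ ranges over the linear subspaces of $\mathbb R^d$.

We always have $\kappa\ge1$. For points in the unit ball, the choices $V=\mathbb R^d$ and $V=\{0\}$ give $\kappa\le\min\{d,\gamma^{-2}\}$.

## 3 Settings

**Loss function.** We say that $w$ errs on $(x,y)$ if $y\langle w,x\rangle\le0$, so ties count as errors. The number of errors on $S$ is $\hat{\mathcal R}_S(w)$. The empirical risk is $\tilde{\mathcal R}_S(w)=\hat{\mathcal R}_S(w)/n$, and the population risk under a distribution $D$ is $\mathcal R_D(w)$.

**Assumptions.** The dataset $S$ has $n$ records $(x_j,y_j)$ with $x_j\in\mathbb R^d$, $\|x_j\|\le1$ and $y_j\in\{\pm1\}$. We put $z_j=y_jx_j$ and identify subsets of $S$ with sets of indices. We assume $n\ge64$, since otherwise the risk bound is trivial.

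**Problem setup.** The learner receives $S,\varepsilon,\delta$ and returns one vector in $\mathbb R^d$. It must be private on all datasets, whether or not they are separable.

## 4 Main Result

**Theorem 4.1.** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithm 2 runs in time $\operatorname{poly}(n,d)$, and its output $w_{\rm out}$ has the following properties.

1. It is $(\varepsilon,\delta)$-DP.
2. For every $S$, with probability at least $1-7/n^2$, the following holds for all $S_{\rm out}\subsetneq S$ with $\gamma:=\gamma(S\setminus S_{\rm out})>0$:
$$\tilde{\mathcal R}_S(w_{\rm out})=O\left(\frac{\Lambda\kappa}{\varepsilon n}+\min\Big\{\Lambda\kappa,\frac1\gamma\Big\}\frac{|S_{\rm out}|}{n}\right).\tag{2}$$
Here $\kappa=\kappa(S\setminus S_{\rm out})$ and $\Lambda=\log^3(n/\gamma)\,\big(\log^2n+\log(1/\delta)\big)^4$.
3. If $S\sim D^n$, the same bound holds for $\mathcal R_D(w_{\rm out})$ with probability at least $1-8/n^2$.

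For $\varepsilon>1$ we run the algorithm with $\varepsilon=1$. Bound (1) is informative only when $\gamma\ge n^{-1/2}$, and there $\Lambda$ is polylogarithmic in $n$ and $1/\delta$. Since $\kappa\le\gamma^{-2}$, Theorem 4.1 implies the main theorem of WZW.

Taking $V=\mathbb R^d$ gives risk $\tilde O\big(d(\varepsilon^{-1}+|S_{\rm out}|)/n\big)$, with no polynomial dependence on the margin in either term.

The gain does not require small ambient dimension. Suppose that for each $k$ the inliers lie within distance $k^{-a}$ of some subspace of dimension at most $k$. Then $\kappa=O(\gamma^{-2/(1+2a)})$ for every $d$. For $a=1$, both $\gamma^{-2}$ and $\gamma^{-1}$ in (1) become $\gamma^{-2/3}$.

The case $S_{\rm out}=\emptyset$ gives a private feasibility solver.

**Corollary 4.2.** Given $n$ constraints $\langle z_j,w\rangle>0$ with unit vectors $z_j\in\mathbb R^d$ and unknown margin $\gamma>0$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm satisfies all but $O(\Lambda d/\varepsilon)$ of them with probability at least $1-7/n^2$.

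A standard argument, given in Appendix E, shows that the first term of (2) can be improved only by logarithmic factors.

**Proposition 4.3.** Let $k\ge2$ be an integer, and let $0<\gamma\le k^{-1/2}$, $\varepsilon\le1$, $\delta\le\varepsilon/10$ and $n\ge k/\varepsilon$. Every $(\varepsilon,\delta)$-DP learner has expected empirical risk $\Omega(k/(\varepsilon n))$ on some dataset in $\mathbb R^k$ with margin $\gamma$. This dataset has $\kappa\le k$.

## 5 Algorithms

### 5.1 Base Algorithm: Second-Order Perceptron with Retirement

The base algorithm receives an index set $T\subseteq[n]$ and an integer $L\in[n]$. Its parameters are
$$K=C_0\big(\log^2n+\log(1/\delta)\big),\qquad \alpha=\frac{c_0}{L^2K^4},\qquad \eta=10^{-3}.$$
Here $C_0$ is a large absolute constant and $c_0\le10^{-5}$ is a small one. The available *scales* are $2^t\sqrt{\alpha/n}$ for $t=0,\dots,L-1$. The largest scale is denoted by $R$.

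**State.** The algorithm keeps a vector $w$. Each index of $T$ is *fresh*, *active* or *retired*. An active index $l$ has a *charge* $Q_l$ and a vector $a_l$, equal to $z_l$ times a scale. Active indices are ordered by their time of admission. Put
$$\Sigma=I+\sum_{k\text{ active}}a_ka_k^\top,\qquad \Sigma_l=I+\sum_{k\text{ active and older than }l}a_ka_k^\top .$$

**Tests.** Each test concerns a pair $(a,B)$. For an active index $l$, the pair is $(a_l,\Sigma_l)$. For a fresh index $j$ and a scale $s$, it is $(sz_j,\Sigma)$. Define
$$m=\langle w,a\rangle,\qquad h=a^\top B^{-1}a,\qquad r=\sqrt{h/\alpha},\qquad g=B^{-1}a/\sqrt h,$$
with $g=0$ if $a=0$. For a fresh index, also define $\nu=\max\{r,\,-m/\eta,\,2s/R\}$.

To *charge* means to add $\langle a_k,g\rangle^2$ to $Q_k$ for each index $k$ that occurs in $B$. There are three kinds of test.

| Test | Raw score | Action if it fires |
|---|---|---|
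| Admit$(j,s)$ | $\min\{2\nu-3,\ 9-2\nu,\ 2-m/\eta\}$ | Charge. Set $w\leftarrow w+\frac{1-m}{1+h}\Sigma^{-1}a$. Then make $j$ active with $a_j=a$ and $Q_j=0$. |
| Halve$(l)$ | $r-3$ | Charge. Set $a_l\leftarrow a_l/2$. |
| Retire$(l)$ | $\max\{\sqrt{Q_l}-4\sqrt L-1,\ 16\lvert m\rvert-3\}$ | Retire $l$ permanently. |

The *score* $\phi$ is the raw score clipped to $[-1,1]$. A test fires with probability $1/(1+e^{-K\phi})$, using a fresh coin, and otherwise fails. If a test with $\phi=-1$ fires, or a test with $\phi=1$ fails, the algorithm immediately *aborts* and outputs $0$. Halving and retirement leave $w$ unchanged.

> **Algorithm 1: $\mathcal A_L(T)$**
>
> 1. Set $w=0$ and make all indices of $T$ fresh. Draw $U$ uniformly from $[n^3]$.
> 2. Perform $U$ *sweeps*. A sweep performs the following *step* for each $j\in[n]$ and each scale $s$, in a fixed order.
>    - If $j\in T$ is fresh, run Admit$(j,s)$.
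>    - In all cases, make a *pass* over the active indices from oldest to newest. At index $l$, run Retire$(l)$. If it fails, run Halve$(l)$ repeatedly until it fails.
> 3. Output one sample from $\mathcal N(w,\Sigma^{-1})$.

### 5.2 Construction of the Main Algorithm

The main algorithm has three stages.

**Step 1.** List candidate values of $L$ and of a sampling rate $q$. The choice of $L$ accounts for the unknown subspace in Definition 2.1, which is never computed.

**Step 2.** Run the base algorithm on subsamples. Subsampling amplifies privacy, and at a low enough rate it also avoids the outliers.

**Step 3.** Select one of the resulting classifiers privately.

> **Algorithm 2: $\mathcal M(S,\varepsilon,\delta)$**
>
> 1. Put $\varepsilon_1=\varepsilon/20$. Form a list with $n^2$ copies of each pair $(L,q)$, where $L\in[n]$ and $q\in\{\varepsilon_12^{-t}:0\le t\le\lceil\log_2n\rceil\}$.
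> 2. Draw $p$ uniformly from $[0,1]$. For each entry, independently with probability $p$, run the following *trial*. Include each index in $T$ independently with probability $q$, compute $\hat w=\mathcal A_L(T)$, and assign it the *value* $\hat{\mathcal R}_S(\hat w)+\mathrm{Lap}(1/\varepsilon_1)$.
> 3. Output the $\hat w$ of smallest value, or $0$ if no trial was run.

## 6 Proof Sketch

This section states the main lemmas. Complete proofs are in the appendices.

### 6.1 Inlier-Outlier Analysis of the Base Algorithm

After a sweep in which no test fires, each fresh point is classified correctly with high probability. It therefore suffices to count admissions.

The potential $\|w\|_\Sigma^2$ shows that a constant fraction of the admitted points remain active and either have large leverage $h$ or entered at the top scale $R$. A determinant bounds the number of the first kind in terms of $\dim V$. The perceptron argument bounds the number of the second kind.

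**Lemma 6.1.** Let $T=T_{\rm in}\sqcup T_{\rm out}$ and $0<\gamma\le\rho\le1$. Suppose a unit vector $w^*$ and a subspace $V$ satisfy $\langle w^*,z_j\rangle\ge\gamma$ and $\operatorname{dist}(z_j,V)\le\rho$ for all $j\in T_{\rm in}$. If $L\in[n]$ satisfies
$$\frac{\sqrt n}{16\rho}<2^{L-1}\le\frac{\sqrt n}{8\rho},\tag{3}$$
then
$$\mathbb E\,\hat{\mathcal R}_T(\mathcal A_L(T))=O\left(\frac{L\dim V+\rho^2/\gamma^2}{\alpha}+\frac{|T_{\rm out}|}{\gamma}\right).$$

### 6.2 Privacy of the Base Algorithm

Fix $i\in T$. A *history* is an initial sequence of test outcomes for the run on $T$. Deleting the tests of $i$ gives a sequence of outcomes for the run on $T\setminus\{i\}$, because the schedule of the other tests does not depend on $i$. We call these other tests *common*, and mark quantities in the second run by a prime. A history is *regular* if neither run has aborted.

Along a history, the two runs have the same active indices and vectors apart from $i$. Write
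$$M=\Sigma',\qquad \Sigma=M+bb^\top,\qquad \Delta=w-w',\qquad H=b^\top M^{-1}b,$$
where $b=a_i$ if $i$ is active and $b=0$ otherwise.

**Lemma 6.2.** There is an absolute constant $C_1$, independent of $c_0$, such that the following hold along every regular history, with $\tau^2=C_1\alpha L^2$.

1. If the next test is common, its two scores satisfy $|\phi-\phi'|\le\tau$.
2. The sum of $(\phi-\phi')^2$ over all common tests that have fired is at most $\tau^2$.
3. Between steps, $\|\Delta\|_M^2\le\tau^2$ and $H\le\tau^2$.

This is the central estimate. It involves neither the dimension nor the number of admissions. The passes keep the leverage of $i$ small, and the charge $Q_i$ limits its total effect on other leverages. Any discrepancy $\langle\Delta,a\rangle$ seen by an admission or a retirement is paid for by a decrease in a quadratic potential.

We choose $c_0$ so that $\tau\le1/(16K^2)$. A martingale argument in which only fired tests incur a cost then gives privacy.

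**Lemma 6.3.** For every dataset, every $T$ and every $i\in T$, the laws of $\mathcal A_L(T)$ and $\mathcal A_L(T\setminus\{i\})$ are $(1,\delta_0)$-close, where $\delta_0=O(n^6e^{-K})$.

### 6.3 Adaptation and Population Risk

Privacy transfers accuracy from the subsample to $S$ at a cost of $O(1/q)$. The rate $q=\varepsilon_1$ gives the outlier coefficient $1/\gamma$. A rate of about $\min\{\varepsilon_1,1/|S_{\rm out}|\}$ gives the coefficient $\Lambda\kappa$.

Privacy also transfers accuracy from $S$ to $D$. We use a multiplicative form of the moment argument of Dwork et al. (2015).

**Lemma 6.4.** Let $k\in[n]$, let $\mathcal M$ be $(1,n^{-k})$-DP, and let $S\sim D^n$. With probability at least $1-2e^{-k}$, the output $w=\mathcal M(S)$ satisfies
$$\mathcal R_D(w)\le e^2\big(\hat{\mathcal R}_S(w)+2k\big)/n.$$

## 7 Discussion

### 7.1 More General Case

If $\|x_j\|\le X$ for a known $X$, divide the features by $X$. This leaves $\kappa$ unchanged, so (2) holds with $\gamma/X$ in place of $\gamma$.

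### 7.2 Further Improvements and Future Directions

We have not optimized the running time or the logarithmic factors. When $\kappa$ is close to $\gamma^{-2}$, the algorithm of WZW attains the same rate faster and with fewer logarithms. Our bound has a factor $\log^3(1/\gamma)$ where Ene et al. have $\sqrt{\log(1/\gamma)}$. Theirs is therefore still smaller for margins below roughly $\exp(-d^{2/5})$. It would be interesting to make our dependence linear in $\log(1/\gamma)$.

WZW ask whether the outlier term can be reduced to $\tilde O(|S_{\rm out}|/n)$. Theorem 4.1 achieves this when $\kappa$ is polylogarithmic, but not in general. The conditional hardness results of Daniely (2016) suggest that such a bound is impossible in general, even without privacy.

## A Utility analysis for the base algorithm

### A.1 Technical lemma

Unless the run aborts, the outcome of a test implies the following.

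| Test | If it fires | If it fails |
|---|---|---|
| Admit | $1<\nu<5$, $\ h<25\alpha$ and $-5\eta<m<3\eta$ | $\nu\notin[2,4]$ or $m>\eta$ |
| Halve | $r>2$ | $h<16\alpha$ |
| Retire | $Q_l>16L$ or $\lvert m\rvert>1/8$ | $Q_l<36L$ and $\lvert m\rvert<1/4$ |

Call an admission *deep* if $m<-\eta$, and a retirement *far* if $|m|>1/8$. Let $N$, $N_{\rm deep}$ and $N_{\rm far}$ count the admissions, deep admissions and far retirements so far.

**Lemma A.1.** On every dataset, the following hold until the run aborts.

(a) At a Halve or Admit test, each index $k$ occurring in $B$ satisfies $a_k^\top\Sigma_k^{-1}a_k<16\alpha$. If the test fires, each added charge is at most $16\alpha$, and the added charges sum to at most $1$.

(b) Every active index $l$ satisfies $|\langle w,a_l\rangle|\le1/3$.

(c) $\|w\|^2\le7\eta N-8\eta(N_{\rm deep}+N_{\rm far})$.

(d) At the smallest scale, $r\le1$ and $|m|\le\eta$. Each index is halved at most $L-1$ times, at most $n(L+1)$ tests fire, and at most $J=O(n^6)$ tests are run.

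*Proof.* (a) The most recent test of $k$ was a failed Halve test. Neither $a_k$ nor $\Sigma_k$ has changed since then. We have $\|g\|_B\le1$ and $B\succeq\Sigma_k$, so Cauchy–Schwarz gives $\langle a_k,g\rangle^2\le16\alpha$. Also $\sum_k\langle a_k,g\rangle^2\le\|g\|_B^2\le1$.

(b) After a pass, all these inner products have absolute value below $1/4$. By (a) and Cauchy–Schwarz, an admission changes each by at most
$$(1+5\eta)\sqrt{16\alpha\cdot25\alpha}\le21\alpha.$$
For the newly admitted index, the absolute value is at most $5\eta+26\alpha$. A pass does not increase any of them.

(c) Let $\Phi=\|w\|_\Sigma^2\ge\|w\|^2$. An admission adds $aa^\top$ to $\Sigma$, and direct substitution shows that it adds $a$ to $\Sigma w$. It therefore changes $\Phi$ by
$$2m-m^2+\frac{(1-m)^2h}{1+h}\le2m+\eta .$$
This is at most $7\eta$ in general, and at most $-\eta$ for a deep admission. Halving does not increase $\Phi$. Retirement decreases it by $m^2$, which exceeds $1/64>8\eta$ for a far retirement. Summing proves (c).

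(d) At scale $\sqrt{\alpha/n}$ we have $h\le\alpha/n$. By (c), also $|m|\le\sqrt{7\eta\alpha}\le\eta$. So Halve cannot fire at this scale without an abort. Each index thus has at most one admission, $L-1$ halvings and one retirement. Finally, there are at most $n^5$ steps, and each runs at most $2n+1$ tests other than fired Halve tests. ∎

### A.2 Proof of Lemma 6.1

We first bound $N$ in a run that does not abort. Condition (3) says that
$$\frac{\sqrt\alpha}{16\rho}<R\le\frac{\sqrt\alpha}{8\rho}.$$

**Many admitted indices survive.** By Lemma A.1(c), $N_{\rm deep}+N_{\rm far}\le7N/8$. At most $LN$ firings add charges, and each adds at most $1$ in total. A retirement that is not far requires $Q_l>16L$, so there are at most $N/16$ such retirements. Hence at least $N/16$ indices had an admission that was not deep and are active at the end.

Let $G$ consist of those among them that lie in $T_{\rm in}$ and were admitted at a scale below $R$. Let $N_{\rm top}$ count all indices of $T_{\rm in}$ admitted at scale $R$. Then
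$$N/16\le|G|+N_{\rm top}+|T_{\rm out}|.\tag{4}$$

**Bounding $|G|$.** When $l\in G$ was admitted, we had $\nu>1$, while $-m/\eta\le1$ and $2s/R\le1$. Thus $r>1$. Afterwards $\Sigma_l$ only decreases, and $a_l$ is halved only when $r>2$. So $a_l^\top\Sigma_l^{-1}a_l>\alpha$ at the end.

Let $\Sigma_G=I+\sum_{l\in G}a_la_l^\top$, and add its terms in order of admission. The partial sum before $l$ is at most $\Sigma_l$ in the semidefinite order. The matrix determinant lemma therefore gives
$$\log\det\Sigma_G\ge|G|\log(1+\alpha)\ge\alpha|G|/2 .$$
By Fischer's inequality, $\det\Sigma_G$ is at most the product of the determinants of its diagonal blocks on $V$ and $V^\perp$. Bound the first by its largest eigenvalue and the second by $\log\det(I+A)\le\operatorname{tr}A$. This gives
$$\log\det\Sigma_G\le\dim V\cdot\log(1+nR^2)+|G|R^2\rho^2\le2L\dim V+\alpha|G|/64 .$$
Thus $|G|\le5L\dim V/\alpha$.

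**Bounding $N_{\rm top}$.** The vector $\Sigma w$ gains $a$ at an admission, loses $\frac34ma$ at a halving, and loses $ma$ at a retirement. Moreover,
$$w=\Sigma w-\sum_{l\text{ active}}\langle w,a_l\rangle a_l.$$
So $w=\sum_lc_lz_l$, summed over the admitted indices. An index admitted at scale $s$ and halved $k$ times has coefficient
$$c_l=s\Big(1-\frac34\sum_{t=0}^{k-1}2^{-t}m_t-2^{-k}m_k\Big).$$
Here $m_0,\dots,m_{k-1}$ are its values of $m$ at the halvings, and $m_k$ is its value at retirement or at the end. By Lemma A.1(b), $c_l\in[s/2,3s/2]$. Consequently
$$\sqrt N\ge\|w\|\ge\langle w^*,w\rangle\ge\frac{\gamma R}2N_{\rm top}-\frac{3R}2|T_{\rm out}|.$$
Rearranging and applying the AM–GM inequality gives
$$N_{\rm top}\le\frac{2\sqrt N}{\gamma R}+\frac{3|T_{\rm out}|}\gamma\le\frac N{32}+\frac{32}{\gamma^2R^2}+\frac{3|T_{\rm out}|}\gamma .$$
Substituting both estimates into (4) bounds $N$ by the expression in the lemma.

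**Errors on fresh indices.** Imagine the run continued for all $n^3$ sweeps. It aborts with probability at most $Je^{-K}$. Otherwise at most $2n^2$ sweeps contain a firing. Since $U$ is independent of the test coins, no test fires in sweep $U$, except with probability $Je^{-K}+2/n$.

In that case every fresh index $j$ fails all its Admit tests in the final state. The quantity $\nu$ is proportional to $s$. It is at most $2$ at the smallest scale, by Lemma A.1(d), and at least $2$ at scale $R$. So some scale has $\nu\in[2,4]$. At that scale, $m>\eta$ and $h\le16\alpha$.

The inner product of the output with $sz_j$ has law $\mathcal N(m,h)$. It is nonpositive with probability at most $e^{-\eta^2/(32\alpha)}$, which is at most $e^{-K}$ for small $c_0$.

The expected number of errors thus exceeds our bound on $N$ by at most $n(Je^{-K}+2/n+e^{-K})=O(1)$. ∎

## B Proof of Lemma 6.2

Fix a regular history. All constants below are absolute and use only $\alpha\le10^{-5}$.

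### B.1 Effect on one leverage

Consider a common Halve or Admit test. If $i$ does not occur in $B$, or if $a=0$, then $r=r'$ and $g=g'$. In this case we set $\theta=0$.

Otherwise $B=B'+bb^\top$. Put $\beta=b^\top B^{-1}b$ and $\theta=\langle b,g\rangle$. Lemma A.1(a) gives $\theta^2\le\beta\le16\alpha$. By the Sherman–Morrison formula,
$$h'=h\Big(1+\frac{\theta^2}{1-\beta}\Big),\qquad g'=\sqrt{h/h'}\,\Big(g+\frac\theta{1-\beta}B^{-1}b\Big),\qquad b^\top B'^{-1}a=\frac{\theta\sqrt h}{1-\beta}.\tag{5}$$
In particular $1-\theta^2\le\sqrt{h/h'}\le1$. It follows that
$$r\le r'\le(1+\theta^2)r,\qquad \|g-g'\|_B\le\theta^2+2|\theta|\sqrt\beta\le12\sqrt\alpha\,|\theta|.\tag{6}$$

### B.2 The total charge of $i$

When such a test fires, it adds exactly $\theta^2$ to $Q_i$. We claim that
$$\sum_{\text{fired common Halve and Admit tests}}\theta^2\le69L.\tag{7}$$

The index $i$ receives no charge before its first Retire test. At its last failed Retire test, $Q_i<36L$. After that it can be charged only in the rest of that pass and by one admission. The admission adds at most $1$.

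During the rest of the pass, $b$ is fixed, and $B$ grows by $a_la_l^\top$ after the turn of each surviving index $l$. Suppose $l$ is halved in its turn. All these halvings have the same $g$, and hence the same value $\theta_l$. Afterwards its leverage satisfies $h>\alpha$. Adding $a_la_l^\top$ therefore decreases $b^\top B^{-1}b$ by
$$\frac h{1+h}\theta_l^2\ge\frac\alpha2\theta_l^2 .$$
If the history ends during the turn of $l$, we apply this with the current $a_l$.

The nonnegative quantity $b^\top B^{-1}b$ starts at no more than $16\alpha$, so $\sum_l\theta_l^2\le32$. Each index is halved fewer than $L$ times, so the pass adds at most $32L$ to $Q_i$. This proves (7).

### B.3 Effect on the other charges

For $l\ne i$, let $X_l$ be the total charge that $l$ receives from firings of $i$. At most $L$ firings of $i$ add charges. By Lemma A.1(a), $X_l\le16\alpha L$ and $\sum_lX_l\le L$. Hence $\sum_lX_l^2\le16\alpha L^2$.

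Let $Y_l^2$ be the sum of $\langle a_l,g-g'\rangle^2$ over the common firings that charge $l$. By (6) and (7),
$$\sum_lY_l^2\le\sum\|g-g'\|_B^2=O(\alpha L).$$
In each run, the charge that $l$ has received from common firings is a squared Euclidean norm. By the triangle inequality, the two norms differ by at most $Y_l$ at all times.

Let $\psi(Q)$ be $\sqrt Q-4\sqrt L-1$ clipped to $[-1,1]$. It is $1$-Lipschitz in $\sqrt Q$. It is also $1$-Lipschitz in $Q$, because it is constant for $Q\le16$. So at all times
$$|\psi(Q_l)-\psi(Q_l')|\le X_l+Y_l,\qquad\text{and}\qquad\sum_l(X_l+Y_l)^2=O(\alpha L^2).\tag{8}$$

### B.4 Effect on the weight vector

Put $\mu=\langle w,b\rangle$, so that $|\mu|\le1/3$. Define
$$\xi=\Sigma w-Mw'=M\Delta+\mu b,\qquad \mathcal E=\xi^\top M^{-1}\xi=\|\Delta\|_M^2+2\mu\langle\Delta,b\rangle+\mu^2H.\tag{9}$$
Initially $\mathcal E=H=0$. At all times,
$$\|\Delta\|_M^2\le2\mathcal E+2H.\tag{10}$$

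We split the evolution into three kinds of move, and write a superscript $+$ for values after a move. A pass leaves $w$ and $w'$ unchanged. We may therefore account for a completed pass by first making its whole change to $b$, and then its whole change to $M$.

**Move A: a common admission.** Both $\Sigma w$ and $Mw'$ gain $a$. So $\xi$ and $b$ are unchanged, while $M^+=M+aa^\top$. Thus
$$\mathcal E-\mathcal E^+=\frac{(\xi^\top M^{-1}a)^2}{1+h'},\qquad H-H^+=\frac{(b^\top M^{-1}a)^2}{1+h'}\le100\alpha\theta^2 .$$
The last inequality uses (5) and $h<25\alpha$. Since $h'\le1$ and $\Delta=M^{-1}(\xi-\mu b)$,
$$(m-m')^2=\langle\Delta,a\rangle^2\le4(\mathcal E-\mathcal E^+)+4(H-H^+).\tag{11}$$

**Move B: a change of $b$.** The two runs coincide until $i$ is admitted. That admission sets $\xi=b$, and hence $\mathcal E=H<25\alpha$.

In a pass, $b$ may be replaced by $tb$ with $0\le t<1$. Then $\xi^+=\xi-(1-t^2)\mu b$ and $H^+=t^2H$. At the start of any pass, $H\le25\alpha$.

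So each move B increases $\sqrt{\mathcal E}$ by at most $5\sqrt\alpha$ and changes $H$ by at most $25\alpha$. There are at most $L+1$ such moves.

**Move C: the change of $M$ in a pass.** Here $M^+=M-\Gamma$ with $\Gamma\succeq0$, while $\Delta$, $b$ and $\mu$ are fixed. So $H^+\ge H$, and (9) gives
$$\mathcal E^+=\mathcal E-\|\Delta\|_\Gamma^2+\mu^2(H^+-H).\tag{12}$$
If $i$ is still active at the end of the pass, it has failed a Halve test and $M^+\succeq\Sigma_i$. Otherwise $b=0$. In both cases $H^+\le16\alpha$.

**Summing the moves.** By (7), the total decrease of $H$ over moves A and B is $O(\alpha L)$. Since $0\le H\le25\alpha$ after every move, its total increase is also $O(\alpha L)$. So the last terms in (12) sum to $O(\alpha L)$.

Let $\mathcal E^*$ be the largest value of $\mathcal E$ after any move. A move B increases $\mathcal E$ by at most $10\sqrt{\alpha\mathcal E^*}$. Hence
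$$\mathcal E^*\le O(\alpha L)+20L\sqrt{\alpha\mathcal E^*},$$
which gives $\mathcal E^*=O(\alpha L^2)$. By (10), we have
$$\|\Delta\|_M^2=O(\alpha L^2)\quad\text{between steps and at the start of each pass.}\tag{13}$$
Together with the bound on $H$, this proves part 3 of the lemma.

The positive contributions to $\mathcal E$ sum to $O(\alpha L^2)$, and $\mathcal E\ge0$. Therefore
$$\sum_{\text{moves A}}(\mathcal E-\mathcal E^+)+\sum_{\text{moves C}}\|\Delta\|_\Gamma^2=O(\alpha L^2).$$
In a completed pass, $\Gamma$ dominates the sum of $a_la_l^\top$ over the indices $l\ne i$ retired in it. Their values $(m-m')^2$ thus sum to at most $\|\Delta\|_\Gamma^2$. In a final unfinished pass they sum to at most the value of $\|\Delta\|_M^2$ at its start. Together with (11) and (13), this gives
$$\sum_{\text{common admissions and retirements}}(m-m')^2=O(\alpha L^2).\tag{14}$$

### B.5 Effect on the scores

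For a common Retire test,
$$|\phi-\phi'|\le X_l+Y_l+16|m-m'|.$$
Here $|m-m'|\le\|\Delta\|_M$, with $M$ taken at the start of the pass, because $a_la_l^\top\preceq M$.

Now consider a common Halve or Admit test. If $r\ge5$, then $r'\ge5$ by (6), and the two clipped scores are equal. Otherwise $|r-r'|\le5\theta^2$ and $h'\le1$. For Halve this gives $|\phi-\phi'|\le5\theta^2$. For Admit it gives
$$|\phi-\phi'|=O(\theta^2+|m-m'|),\qquad\text{where}\quad|m-m'|\le\sqrt{h'}\,\|\Delta\|_M\le\|\Delta\|_M.$$

Part 1 now follows from (8), (13) and $\theta^2\le16\alpha$. For part 2, note that $\theta^4\le16\alpha\theta^2$ and that each index retires at most once. Summing with (7), (8) and (14) gives $O(\alpha L^2)$. ∎

## C Proof of Lemma 6.3

Condition on $U$. We define two laws $P$ and $P'$ on pairs consisting of a history and an output.

- Under $P$, every test uses its unprimed score, and the output is drawn from $\mathcal N(w,\Sigma^{-1})$.
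- Under $P'$, common tests use their primed scores and tests of $i$ use their unprimed scores. The output is drawn from $\mathcal N(w',M^{-1})$.

Both states are functions of the history, so these laws are well defined. Under either law, we stop and output $\bot$ as soon as the history ceases to be regular.

Apart from this stopping, $P$ simulates $\mathcal A_L(T)$ and $P'$ simulates $\mathcal A_L(T\setminus\{i\})$. By Lemma 6.2(1), each test causes a stop with probability at most $e^{-K(1-\tau)}\le2e^{-K}$. Each output law is therefore within total variation distance $2Je^{-K}$ of the law it simulates.

**The history.** Tests of $i$ do not contribute to the likelihood ratio. For a common test, let $p$ be its firing probability under $P$, let $x=K(\phi'-\phi)$, and let $\chi$ be the indicator that it fires. Its contribution to $\log(P/P')$ is
$$\ell=-x\chi+\log\big(1+p(e^x-1)\big).$$
Put $\lambda=4K$, so that $\lambda|x|\le1/4$. Put $y=\lambda(e^x-1)$. Then $|y|\le\frac54\lambda|x|<\frac12$ and $y\le\lambda x+\lambda x^2$. Hence
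$$1-y\ge e^{-y-y^2}\ge e^{-\lambda x-3\lambda^2x^2}.$$
Conditionally on the past, we obtain
$$\begin{aligned}
\mathbb E_P\,e^{\lambda\ell-3\lambda^2x^2\chi}
&=\big(1+p(e^x-1)\big)^\lambda\big(1+p(e^{-\lambda x-3\lambda^2x^2}-1)\big)\\
&\le\exp\big(p\,(y+e^{-\lambda x-3\lambda^2x^2}-1)\big)\le1 .
\end{aligned}$$
So $\exp\big(\lambda\sum\ell-3\lambda^2\sum x^2\chi\big)$ is a supermartingale under $P$. On a regular history, Lemma 6.2(2) gives
$$3\lambda^2\sum x^2\chi\le48K^4\tau^2<1.$$
By Markov's inequality,
$$P\Big(\text{the history is regular and }\sum\ell>\tfrac12\Big)\le e^{1-2K}\le e^{-K}.$$
The same argument applies with $P$ and $P'$ exchanged.

**The output.** Given a complete regular history, the log ratio of the two Gaussian densities at a point $\zeta$ is
$$\tfrac12\log(1+H)-\tfrac12\langle b,\zeta-w\rangle^2+\Delta^\top M(\zeta-w)+\tfrac12\|\Delta\|_M^2 .$$
Under either Gaussian, the two linear forms in $\zeta-w$ have mean of absolute value at most $\tau^2$ and variance at most $\tau^2$. This follows from Lemma 6.2(3) and $\Sigma^{-1}\preceq M^{-1}$.

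Except with probability $4e^{-K}$, both forms have absolute value at most $\tau^2+\tau\sqrt{2K}\le1/8$. The log ratio then has absolute value at most $1/2$.

Combining the two parts gives $P(A)\le eP'(A)+5e^{-K}$ for every measurable set of outputs $A\subseteq\mathbb R^d$. The same holds with $P$ and $P'$ exchanged. Adding the total variation errors proves the lemma. ∎

## D Proof of Theorem 4.1

The list in Algorithm 2 has $W\le n^4$ entries. Each trial runs $O(n^6)$ tests, and each test takes polynomial time. This proves the claim about running time.

### D.1 Privacy

**One trial.** Let $S$ and $S'$ differ in record $i$, and condition on $T\setminus\{i\}$. On either dataset, the law of $\hat w$ has the form $(1-q)P_0+qP_1$. The law $P_0$ is the same for both datasets, and $P_1$ is $(1,\delta_0)$-close to it by Lemma 6.3.

The probability of an event $A$ therefore lies between $e^{-2q}P_0(A)$ and $e^{2q}P_0(A)+\delta_0$. So $\hat w$ is $(4q,\delta_0)$-DP. Including its noisy value, a trial is $(\varepsilon_2,\delta_0)$-DP with $\varepsilon_2=5\varepsilon_1$.

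**Selection.** We include the argument for the rule of Cohen et al. (2023). Let $F_l$ and $F_l'$ be the distribution functions of the value of trial $l$ on $S$ and on $S'$. Ties have probability zero, and the event that no trial runs is independent of the data. Apart from that event, the probability of an output in $A$ is
$$\sum_{k=1}^W\int_0^1p\;\mathbb E_{(\hat w,v)\sim\text{trial }k}\Big[\mathbf 1_A(\hat w)\prod_{l\ne k}\big(1-pF_l(v)\big)\Big]\,dp .$$
Since $F_l\ge e^{-\varepsilon_2}F_l'-\delta_0$, the product is at most
$$\prod_{l\ne k}\big(1-pe^{-\varepsilon_2}F_l'(v)\big)+W\delta_0.$$
Replacing the law of trial $k$ by its law on $S'$ costs a factor $e^{\varepsilon_2}$ and an additive $\delta_0$. Substituting $p'=pe^{-\varepsilon_2}$ costs a factor $e^{2\varepsilon_2}$.

Hence $\mathcal M$ is $(3\varepsilon_2,\delta_1)$-DP, where $3\varepsilon_2\le\varepsilon$ and $\delta_1=W(W+1)\delta_0=O(n^{14}e^{-K})$. For large $C_0$,
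$$\delta_1\le\min\big\{\delta,\ n^{-\lceil3\log n\rceil}\big\}.\tag{15}$$

### D.2 Empirical risk

Given $S$, fix the set $S_{\rm out}$ that minimizes the bound in (2). It suffices to prove the bound for this set. Put $t=|S_{\rm out}|$.

Let $V$ attain the minimum in Definition 2.1. Let $\rho$ be the larger of $\gamma$ and the maximum distance from an inlier to $V$. Then $\rho\le1$ and $\dim V+\rho^2/\gamma^2\le2\kappa$.

Choose $L$ by (3). Since $n\ge64$, we have $1\le L=O(\log(n/\gamma))$. If $L>n$, the claimed bound is trivial. Otherwise Lemma 6.1 gives, for every $T$,
$$\mathbb E\,\hat{\mathcal R}_T(\mathcal A_L(T))=O\big(\Lambda\kappa+|T\cap S_{\rm out}|/\gamma\big).\tag{16}$$

Suppose $T$ is sampled at rate $q$ from a set $Z\subseteq[n]$. For $i\in Z$, Lemma 6.3 gives
$$\Pr(\hat w\text{ errs on }i)\le e\Pr(\hat w\text{ errs on }i\mid i\in T)+\delta_0.$$
Summing over $i\in Z$ yields
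$$\mathbb E\,\hat{\mathcal R}_Z(\hat w)\le\frac eq\,\mathbb E\,\hat{\mathcal R}_T(\hat w)+n\delta_0.\tag{17}$$
We apply this with two sampling rates.

- Take $q=\varepsilon_1$ and $Z=[n]$. Since $\mathbb E|T\cap S_{\rm out}|=qt$, equations (16) and (17) give
$$\mathbb E\,\hat{\mathcal R}_S(\hat w)=O(\Lambda\kappa/\varepsilon+t/\gamma).$$
- Take the largest listed $q$ with $q\le1/(t+1)$, so that $1/q=O(1/\varepsilon+t)$. With probability $(1-q)^t\ge1/e$, the sample avoids $S_{\rm out}$. Given this event, it is a rate-$q$ sample of $Z=S\setminus S_{\rm out}$. By (16) and (17), the conditional expectation of $\hat{\mathcal R}_S(\hat w)$ is at most
$$t+O(\Lambda\kappa/q)=O(\Lambda\kappa/\varepsilon+\Lambda\kappa t).$$

By Markov's inequality, there is a pair $(L,q)$ whose trial meets (2) with probability at least $1/6$. The probability that none of its $n^2$ copies is both run and successful is at most
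$$\int_0^1(1-p/6)^{n^2}\,dp\le6/n^2.$$

Except with probability $1/n^2$, all Laplace variables have absolute value at most $6\log n/\varepsilon_1$. Selection then adds $O(\log n/\varepsilon)$ errors, which the first term of (2) absorbs. This proves part 2.

### D.3 Population risk

*Proof of Lemma 6.4.* Choose a uniformly random set $F$ of $k$ positions. Obtain $S'$ from $S$ by redrawing the records in these positions from $D$. Then $F$ is independent of $S'$. Define
$$f(w)=\frac{\mathbf 1\{w\text{ errs on every record of }S'\text{ indexed by }F\}}{(\hat{\mathcal R}_{S'}(w)+k)^k}\in[0,k^{-k}].$$
For a fixed $w$ and $S'$, the numerator has mean at most $(\hat{\mathcal R}_{S'}(w)/n)^k$ over $F$. Hence $\mathbb Ef(\mathcal M(S'))\le n^{-k}$.

The redrawn records are independent of $S$ and of $w=\mathcal M(S)$, and $\hat{\mathcal R}_{S'}\le\hat{\mathcal R}_S+k$. Together with group privacy, this gives
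$$\mathbb E\left(\frac{\mathcal R_D(w)}{\hat{\mathcal R}_S(w)+2k}\right)^k\le\mathbb Ef(\mathcal M(S))\le e^kn^{-k}+k^{-k}\cdot ke^kn^{-k}\le2(e/n)^k .$$
Markov's inequality at the level $(e^2/n)^k$ proves the lemma. ∎

By (15), Lemma 6.4 applies with $k=\lceil3\log n\rceil$. It fails with probability at most $1/n^2$, and (2) absorbs its additive term $O(\log n/n)$. This proves part 3 and completes the proof of Theorem 4.1. ∎

## E Proof of Proposition 4.3

Let $u_1,\dots,u_k$ be orthonormal, and put $s=\lfloor1/\varepsilon\rfloor$. For each $j<k$, take $s$ copies of the point $\gamma\sqrt k\,u_j$ with a common, uniformly random label $\sigma_j$. Fill the remaining positions with the point $\gamma\sqrt k\,u_k$, labeled $+1$. Every such dataset lies in the unit ball and has margin $\gamma$.

Fix all labels but $\sigma_j$. Let $p_+$ and $p_-$ be the probabilities of erring on block $j$ when $\sigma_j=+1$ and $\sigma_j=-1$. The two datasets differ in $s$ records, and a classifier that is correct for one label errs for the other. Group privacy gives
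$$1-p_+\le ep_-+se\delta\le ep_-+0.3 .$$
Thus $p_++p_-\ge1/4$. Averaged over the labels, the expected number of errors is at least $(k-1)s/8=\Omega(k/\varepsilon)$. Some choice of labels attains at least this average. ∎
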